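# Extendibility limits either the rate or the error exponent of one-way key distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

Unextendible entanglement gives efficiently computable bounds on the secret key that can be distilled with local operations and one-way classical communication. It bounds the asymptotic key rate only when the error is small. Singh and Wilde proved such a bound for protocols that use $n$ copies of a resource and have infidelity at most $2^{-an}$ with $a>2\log d$, where $d$ is the smaller local dimension. We determine how far their result can be improved. For every finite-dimensional state with unextendible entanglement $e$, and every $a>0$, the key rate is at most
$$\log d-(\log d-e)\min\{1,a/e\}.$$
The same holds for parallel uses of a channel. Thus the hypothesis $a>2\log d$ can be replaced by $a\ge e$. In both settings, $e$ can be lowered to a Rényi-$1/2$ variant given by a semidefinite program. We then construct states and channels showing that this trade-off is optimal to leading order, as $d\to\infty$ with $e$ and $a$ proportional to $\log d$. For $d\ge2^{11}$, the best threshold that depends only on the dimension lies between $\log d-\log\log d-6$ and $\log d$.

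## 1 Introduction

### 1.1 Motivation

If an eavesdropper can reproduce Bob's share of a quantum state, then Alice and Bob cannot distill a key from it using messages from Alice to Bob. The unextendible entanglement [WWW24] measures how far the eavesdropper is from being able to do this. It is a single-copy quantity given by a convex optimization, which makes it attractive as a bound on key rates.

It does not bound the ordinary key rate. Suppose that one share of a maximally entangled state of rank $d$ is erased with probability $0<p<1/2$. The resulting state yields $(1-2p)\log d$ secret bits per copy [DW05], while its unextendible entanglement is at most $\frac12\log(1/p)$. It does bound the rate of protocols with no error [WWW24]. Between these regimes lie protocols with error $2^{-an}$. We ask at which exponent $a$ the bound begins to hold, and what remains true below that exponent.

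### 1.2 Secret-key distillation from states

Singh and Wilde [SW24a] extended the unextendibility method to approximate keys. Their Theorem 3 bounds the key rate by the relative-entropy unextendible entanglement $E^u$ whenever $a>2\log d$. Their argument also works for $a>2E^u$. The factor of two is the real obstacle, because it is necessary in the one-shot inequality from which the theorem follows (Remark 1).

Singh, Horodecki, Philip, and Wilde [SHPW25] later obtained bounds from the extendibility hierarchy of [KDWW19]. At a fixed level of that hierarchy, their single-letter bounds become trivial for large $n$, unless the state is extendible at that level. Achievable error exponents for one-way entanglement distillation are given in [BCY26].

We show that $a\ge E^u$ suffices. For smaller $a$, the rate lies below the straight line joining rate $\log d$ at $a=0$ to rate $E^u$ at $a=E^u$. We also give examples that attain this line to leading order in $\log d$.

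### 1.3 Private communication over channels

Theorem 5 of [SW24a] bounds the forward-assisted private communication rate of a channel by its Belavkin–Staszewski unextendible entanglement $\widehat E^u$ [SW24b], again for $a>2\log d$.

Recent strong converse theorems [KBK+26, Wil26, CHT26] concern rates above capacity. Our question concerns the decay of the error below capacity. In that regime, Mao and Fang [MF26] found the exact exponent of quantum communication over prime-dimensional erasure channels above a critical rate.

Our straight-line bound applies to every finite-dimensional channel, and it allows inputs entangled across the channel uses. The matching examples are complements of Pauli channels.

### 1.4 Methods used in this work

The argument of [SW24a] lets the eavesdropper imitate Bob on all $n$ copies. We instead choose two disjoint blocks of copies. We compare the vector in which she takes Bob's place on the first block with the vector in which she takes his place on the second. Suitable filters make these vectors parallel, or sufficiently aligned, whereas a long and accurate key forces their inner product to be small. Each vector pays for imitation on at most half of the copies, which removes the factor of two.

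Several ingredients come from earlier work. The partition into two blocks and a remainder is that of the quantum Singleton bound [KL97, CC97]. The overlap estimate for privacy tests underlies [SHPW25, Theorem 1]. Its extension to receivers with a common subsystem is [Wil26, Lemma 3.2], following [KBK+26] for entanglement tests. We reprove the forms that we need. For channels, we use the simultaneous decomposition behind Matsumoto's reverse test [Mat13].

In our examples the eavesdropper receives the input under a slightly defective quantum one-time pad. We repair the defects with random stabilizer codes, as in [Ham02], or with the algebraic-geometry codes of [TVZ82]. Bob's decoder comes from the usual decoupling argument [SW02].

### 1.5 Summary of results and organization of the paper

For $0\le e\le\log d$ and $a>0$, define
$$f_d(e,a):=\log d-(\log d-e)\min\{1,a/e\},\tag{1}$$
with $a/0=\infty$. This function is nondecreasing in $d$ and $e$, and it equals $e$ when $a\ge e$.

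| Setting | Result | Reference |
|---|---|---|
| Finitely many copies or uses | Lower bounds on the error | Propositions 1 and 2 |
| States, any $a>0$ | Rate at most $f_d(E^u_{1/2},a)$, where $E^u_{1/2}\le E^u$ | Theorem 1 |
| Channels, any $a>0$ | Rate at most $f_d(\widehat E^u_{1/2},a)$, where $\widehat E^u_{1/2}\le\widehat E^u$ | Theorem 2 |
| Explicit states and channels | Achievable rates and exponents | Theorem 3 |
| Dimension $d\ge2^{11}$ | Best threshold within $\log\log d+6$ of $\log d$ | Corollary 1 |
| $d\to\infty$, with $e/\log d$ and $a/\log d$ fixed | $f_d$ is optimal to leading order | Corollary 2 |

*Table 1: Summary of results.*

The paper is organized as follows.

- Sections 2 and 3: key distillation and unextendible entanglement.
- Section 4: the two-block inequality and the bound for states.
- Section 5: the bound for channels.
- Section 6: the examples and the optimality of both bounds.
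- Appendices A–C: three technical proofs.

## 2 Notation and preliminaries

### 2.1 Quantum states and channels

All systems are finite-dimensional, $|A|$ is the dimension of $A$, and $\log$ has base two. A contraction is a linear operator of norm at most one. The fidelity is $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$. We write $\Phi^k$ for a maximally entangled state of rank $k$, and $\Gamma^{\mathcal N}$ for the unnormalized Choi operator of a channel $\mathcal N$.

For a state $\rho_{AB}$ or a channel $\mathcal N_{A\to B}$, we set $d=\min\{|A|,|B|\}$ unless stated otherwise.

### 2.2 One-way secret-key distillation

A private state with $k$ key values [HHHO05] has the form $V(\Phi^k\otimes\tau)V^\dagger$. Here $\Phi^k$ is on the key systems $A_{\rm k}B_{\rm k}$, the state $\tau$ is on the shields $A_{\rm s}B_{\rm s}$, and $V=\sum_i|i\rangle\langle i|_{A_{\rm k}}\otimes V^i_{A_{\rm s}B_{\rm s}}$ is unitary. Its privacy test is the projection
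$$\Pi=V(\Phi^k\otimes I)V^\dagger .$$
A state of fidelity at least $1-\varepsilon$ with the private state passes this test with probability at least $1-\varepsilon$ [WTB17, Lemma 9].

A *$(k,\varepsilon)$ protocol* for $\rho_{AB}$ is a one-way LOCC channel $\sum_x\mathcal E^x_A\otimes\mathcal D^x_B$ whose output has fidelity at least $1-\varepsilon$ with such a private state. Here $\{\mathcal E^x\}$ is an instrument and each $\mathcal D^x$ is a channel.

A $(k,\varepsilon)$ protocol for a channel $\mathcal N$ is a $(k,\varepsilon)$ protocol for a state $\mathcal N_{A\to B}(\phi_{A_0A})$, where $\phi$ is pure and Alice keeps $A_0$. This covers the forward-assisted protocols of [SW24a], since Alice can purify her preparation and postpone her measurement.

**Definition 1 ([SW24a]).** For $a>0$, the quantity $K^\to_{D,a}(\rho)$ is the supremum of $\liminf_n\frac1n\log k_n$ over sequences of $(k_n,2^{-an})$ protocols for $\rho^{\otimes n}$. The quantity $\widetilde K^\to_{D,a}(\rho)$ is defined with $\limsup$ in place of $\liminf$. The definitions for channels are the same.

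For channels, [SW24a] identifies these quantities with the corresponding forward-assisted private capacities. We prove upper bounds on $\widetilde K^\to_{D,a}$ and lower bounds on $K^\to_{D,a}$, so all our results apply to both.

## 3 Two-extendibility

### 3.1 Unextendible entanglement of states

Let $B'$ be a copy of $B$. The set $\mathcal F(\rho)$ consists of the marginals $\omega_{AB'}$ of states $\omega_{ABB'}$ with $\omega_{AB}=\rho$, regarded as states of $AB$. Following [WWW24], define
$$
\begin{aligned}
E^u_{1/2}(\rho)&:=-\log\max_{\sigma\in\mathcal F(\rho)}\operatorname{Tr}[\sqrt\rho\sqrt\sigma],\\
E^u(\rho)&:=\tfrac12\min_{\sigma\in\mathcal F(\rho)}D(\rho\|\sigma),\\
E^u_{\max}(\rho)&:=-\tfrac12\log\max\{\lambda:\lambda\rho\le\sigma\text{ for some }\sigma\in\mathcal F(\rho)\}.
\end{aligned}
$$
These are induced by the Petz–Rényi divergence of order $1/2$, the Umegaki relative entropy, and the max-relative entropy. They satisfy
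$$0\le E^u_{1/2}\le E^u\le E^u_{\max}\le\log d.\tag{2}$$
The first is given by a semidefinite program: maximize $\operatorname{Tr}[\sqrt\rho Z]$ over $\sigma\in\mathcal F(\rho)$ and Hermitian $Z$ with $Z^2\le\sigma$.

### 3.2 Unextendible entanglement of channels

The set $\mathcal F(\mathcal N)$ consists of the $B'$ marginals of channels $A\to BB'$ whose $B$ marginal is $\mathcal N$ [SW24b]. The quantity $\widehat E^u(\mathcal N)$ is half the least Belavkin–Staszewski channel divergence from $\mathcal N$ to this set. The quantity $E^u_{\max}(\mathcal N)$ is defined as for states, using Choi operators.

For positive semidefinite $X$ and $Y$, the geometric mean $X\#Y$ is the largest Hermitian $Z$ with $\left(\begin{smallmatrix}X&Z\\Z&Y\end{smallmatrix}\right)\ge0$. Define
$$\widehat E^u_{1/2}(\mathcal N):=-\log\max_{\mathcal M\in\mathcal F(\mathcal N)}\lambda_{\min}\!\left(\operatorname{Tr}_B[\Gamma^{\mathcal N}\#\Gamma^{\mathcal M}]\right).\tag{3}$$
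This is also a semidefinite program.

The geometric Rényi channel divergence of order $1/2$ equals $-2\log\lambda_{\min}(\operatorname{Tr}_B[\Gamma^{\mathcal N}\#\Gamma^{\mathcal M}])$, and it is at most the Belavkin–Staszewski channel divergence [KW21]. Together with the standard bounds in [SW24b], this gives
$$0\le\widehat E^u_{1/2}\le\widehat E^u\le E^u_{\max}\le\log d.\tag{4}$$

## 4 Limits on secret-key distillation from bipartite states

We first express the monogamy of a key in terms of Bob's system before decoding.

**Lemma 1 (cf. [SHPW25, Wil26]).** *Let the vector $\psi_{ABE}$ purify a state that has a $(k,\varepsilon)$ protocol. There are an isometry $U_{A\to\hat A}$ and an operator $0\le T_{\hat AB}\le I$ such that*
$$\|(I-T)U\psi\|\le\sqrt\varepsilon,\qquad\|T_{\hat AB'}T_{\hat AB}\|\le1/k.$$

**Proof.** Let $\Pi$ be the privacy test. Let $\Pi'$ be the same test with a second copy of Bob's key and shield. Let $G$ and $G'$ project onto agreement of Alice's key with the first and second copies of Bob's key, respectively. These projections commute, $\Pi=G\Pi$, and $\Pi'=\Pi'G'$. Hence
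$$\Pi'\Pi=(\Pi'G)(G'\Pi).$$
Since $\Pi|i\rangle\langle i|_{A_{\rm k}}\Pi=\Pi/k$, we have $\Pi G'\Pi=\Pi/k$, and likewise $\Pi'G\Pi'=\Pi'/k$. Therefore $\|\Pi'\Pi\|\le1/k$.

Let $U$ dilate Alice's instrument, recording $x$ in a register of $\hat A$. Let the isometry $D^x$ dilate $\mathcal D^x$, and put
$$T=\sum_x|x\rangle\langle x|\otimes D^{x\dagger}\Pi D^x.$$
The expectation of $T$ in $U\psi$ is the probability of passing the privacy test. The first claim follows from $(I-T)^2\le I-T$. The block of $T_{\hat AB'}T_{\hat AB}$ with label $x$ is $(D^x\otimes D^x)^\dagger\Pi'\Pi(D^x\otimes D^x)$, which proves the second. ∎

We use two kinds of operators from $BE$ to $BE'$, where $E'$ is an arbitrary system.

- A *filter* is an operator $P=I_B\otimes L_{E\to E'}$, with $L$ a contraction.
- An *exchange* is an operator $Q=M_{BR\to E'}V_{E\to RB'}$, with $M$ and $V$ contractions, followed by renaming $B'$ as $B$.

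In an exchange, the new system $B$ is produced from the eavesdropper's system alone.

**Lemma 2.** *Let $\psi_{ABE}$ purify $\rho_{AB}$, and let $\sigma\in\mathcal F(\rho)$. Every vector $\xi_{ABE'}$ whose $AB$ marginal is at most $\rho$ equals $P\psi$ for some filter $P$. Every vector $\zeta_{ABE'}$ whose $AB$ marginal is at most $\sigma$ equals $Q\psi$ for some exchange $Q$. The same holds for the Choi operators of a channel $\mathcal N$ and of any $\mathcal M\in\mathcal F(\mathcal N)$.*

**Proof.** Write $\psi$ and $\xi$ as matrices $\Psi$ and $\Xi$, with rows indexed by $AB$. The inequality $\Xi\Xi^\dagger\le\Psi\Psi^\dagger$ gives $\Xi=\Psi L^{\mathsf T}$ for a contraction $L$. This is the first claim.

A purification of an extension $\omega_{ABB'}$ of $\rho$ can be written as $V_{E\to RB'}\psi$, with $V$ an isometry. If $\omega_{AB'}=\sigma$, this vector purifies $\sigma$ with purifying system $BR$. The same matrix factorization now supplies $M$. Normalization was not used, so the proof also applies to Choi operators. ∎

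The next lemma is the source of all our upper bounds.

**Lemma 3 (Two-block inequality).** *Let $\psi$ be a unit vector shared by Alice, who holds $A$, Bob, who holds $B_1B_2C$, and the eavesdropper, who holds $E_1E_2$. Suppose that the state of Alice and Bob has a $(k,\varepsilon)$ protocol. For $j=1,2$, let $P_j$ be a filter and $Q_j$ an exchange from $B_jE_j$ to $B_jE_j'$. Put*
$$u=(P_1\otimes Q_2)\psi,\qquad v=(Q_1\otimes P_2)\psi,\qquad\eta=\varepsilon+|C|/k.$$

1. *If $u=v$, then $\eta\ge\frac12\|u\|^2$.*
2. *If $\|u\|=\|v\|>0$, then $\eta\ge|\langle v,u\rangle|^2/(9\|u\|^2)$.*

**Proof.** Apply Lemma 1 with $B=B_1B_2C$ and $E=E_1E_2$. Replace $\psi$ by $U\psi$, which changes none of the norms or inner products in the statement. Put
$$\chi=T\psi,\qquad\Lambda=P_1\otimes Q_2\otimes I_C,\qquad\Lambda'=Q_1\otimes P_2\otimes I_C.$$
We claim that
$$|\langle\Lambda'\chi,\Lambda\chi\rangle|\le|C|/k.\tag{5}$$

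Group the outputs other than $C$ as $Y=E_1'B_2$ and $Z=B_1E_2'$. The operator $\Lambda$ produces $Y$ from $E$ alone, and $\Lambda'$ produces $Z$ from $E$ alone. Thus, for each basis vector $|c\rangle$ of $C$,
$$\langle c|\Lambda=M^c_{BR\to Z}V_{E\to RY},\qquad\langle c|\Lambda'=N^c_{B'R'\to Y}V'_{E\to R'Z},$$
where all four factors are contractions. In the second expression we call Bob's input $B'$.

The vector $V\chi$ belongs to $\hat A\otimes BR\otimes Y$, and $V'\chi$ belongs to $\hat A\otimes Z\otimes B'R'$. In this ordering, $M^c$ acts on the second factor and $N^c$ on the third. Moving each across the inner product gives
$$\langle\Lambda'\chi,\Lambda\chi\rangle=\sum_c\big\langle M^{c\dagger}V'\chi,\;N^{c\dagger}V\chi\big\rangle .$$
The operator $N^{c\dagger}V$ acts only on $E$. The right-hand vector is therefore $T_{\hat AB}$ applied to a vector of norm at most one. Similarly, the left-hand vector is $T_{\hat AB'}$ applied to a vector of norm at most one. Each term has modulus at most $1/k$ by Lemma 1, which proves (5).

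Now write $\Lambda\chi=u+x$ and $\Lambda'\chi=v+y$. Lemma 1 gives $\|x\|,\|y\|\le\sqrt\varepsilon$. If $u=v$, then
$$\operatorname{Re}\langle u+y,u+x\rangle=\tfrac12\left(\|u\|^2+\|u+x+y\|^2-\|x\|^2-\|y\|^2\right)\ge\tfrac12\|u\|^2-\varepsilon.$$
With (5), this proves part 1.

For part 2, expanding (5) gives
$$|\langle v,u\rangle|\le|C|/k+2\sqrt\varepsilon\,\|u\|+\varepsilon\le\eta+2\sqrt\eta\,\|u\|.$$
If $\eta\le\|u\|^2$, the right side is at most $3\sqrt\eta\,\|u\|$, as required. Otherwise the claim follows from $|\langle v,u\rangle|\le\|u\|^2$. ∎

### 4.1 One-way secret-key distillation from i.i.d. copies of a state

To use part 2, we need well-aligned vectors whose marginals lie below two given states.

**Lemma 4.** *Let $\rho$ and $\sigma$ be states of an $N$-dimensional system, each with at most $h$ distinct eigenvalues. Suppose that $\operatorname{Tr}[\sqrt\rho\sqrt\sigma]>0$. There are nonzero vectors $\xi$ and $\zeta$, on this system and an auxiliary one, with marginals at most $\rho$ and $\sigma$ respectively, such that*
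$$\frac{|\langle\xi,\zeta\rangle|^2}{\|\xi\|\,\|\zeta\|}\ge\frac{\operatorname{Tr}[\sqrt\rho\sqrt\sigma]}{h^2(1+\ln N)}.$$

**Proof.** See Appendix A. ∎

**Proposition 1.** *Suppose that $\rho_{AB}^{\otimes n}$ has a $(k,\varepsilon)$ protocol, and let $N=|A||B|$. For every integer $0\le m\le n/2$,*
$$\varepsilon+\frac{d^{\,n-2m}}k\ge\frac12\,4^{-mE^u_{\max}(\rho)}\tag{6}$$
*and*
$$\varepsilon+\frac{d^{\,n-2m}}k\ge\frac{4^{-mE^u_{1/2}(\rho)}}{9(m+1)^{4N}(1+m\ln N)^2}.\tag{7}$$

**Proof.** One-way LOCC can prepare $\rho$ from $\Phi^d$. If $d=|B|$, Alice teleports $B$. If $d=|A|$, she teleports a $d$-dimensional purifying system of $\rho_A$, and Bob applies a channel to it.

We may therefore replace $n-2m$ copies of $\rho$ by a maximally entangled vector $\varphi$, of which Bob holds a system $C$ of dimension $d^{n-2m}$. Divide the remaining copies into two blocks of size $m$.

If $\sigma\in\mathcal F(\rho)$, then $\sigma^{\otimes m}\in\mathcal F(\rho^{\otimes m})$. Take any vectors $\xi$ and $\zeta$ with marginals at most $\rho^{\otimes m}$ and $\sigma^{\otimes m}$. By Lemma 2, Lemma 3 applies to
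$$u=\xi\otimes\zeta\otimes\varphi,\qquad v=\zeta\otimes\xi\otimes\varphi.$$
These vectors satisfy $\|u\|=\|v\|=\|\xi\|\|\zeta\|$ and $\langle v,u\rangle=|\langle\xi,\zeta\rangle|^2$.

For (6), choose $\sigma\ge\lambda\rho$ with $\lambda=4^{-E^u_{\max}(\rho)}$. Let $\xi$ purify $\rho^{\otimes m}$, and put $\zeta=\lambda^{m/2}\xi$. Then $u=v$ and $\|u\|^2=\lambda^m$, so part 1 applies.

For (7), choose $\sigma$ attaining $E^u_{1/2}(\rho)$. The states $\rho^{\otimes m}$ and $\sigma^{\otimes m}$ have dimension $N^m$ and at most $(m+1)^N$ distinct eigenvalues each. Take $\xi$ and $\zeta$ from Lemma 4 and apply part 2. ∎

For even $n$, inequality (6) gives
$$\log k\le-\log\!\left(2^{-nE^u_{\max}(\rho)-1}-\varepsilon\right)\qquad\text{if }\varepsilon<2^{-nE^u_{\max}(\rho)-1}.$$
The corresponding bound in [SW24a, Corollary 3] requires $\varepsilon<(1-\varepsilon)2^{-2nE^u_{\max}(\rho)}$. At a given small error, ours applies to about twice as many copies.

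**Remark 1.** The product structure is essential. Let $\rho$ be the erased state of Section 1.1. The erased state with erasure probability $1-p$ belongs to $\mathcal F(\rho)$ and dominates $p\rho$, so $p\le4^{-E^u_{\max}(\rho)}$. Yet one copy has a $(d,p)$ protocol, however large $d$ is. Thus a one-shot bound that depends only on $E^u_{\max}$ cannot remove the factor of two.

### 4.2 One-way secret-key distillation in the asymptotic setting

**Theorem 1 (Trade-off for states).** *For every finite-dimensional state $\rho_{AB}$ and every $a>0$,*
$$\widetilde K^\to_{D,a}(\rho)\le f_d\big(E^u_{1/2}(\rho),a\big)\le f_d\big(E^u(\rho),a\big).$$
*In particular, $\widetilde K^\to_{D,a}(\rho)\le E^u_{1/2}(\rho)$ whenever $a\ge E^u_{1/2}(\rho)$.*

**Proof.** Put $e=E^u_{1/2}(\rho)$ and fix $s\in[0,1]$ with $se<a$. Apply (7) to a $(k_n,2^{-an})$ protocol, with $m=\lfloor sn/2\rfloor$. The right side is $2^{-sen-O(\log n)}$, which exceeds $2\cdot2^{-an}$ for large $n$. Hence
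$$\log k_n\le n\big((1-s)\log d+se\big)+O(\log n).$$
Divide by $n$, take the limit superior, and let $s$ increase to $\min\{1,a/e\}$. This proves the first inequality. The second follows from (2). ∎

## 5 Forward-assisted private communication from channels

A channel input may be entangled between the two blocks, so the product vectors of Proposition 1 are unavailable. Instead, we expand $\mathcal N$ and the eavesdropper's imitation of it in a common family of Kraus operators. We then choose the blocks so that each Kraus operator occurs almost equally often in both.

**Proposition 2.** *For every finite-dimensional channel $\mathcal N$, there are constants $c>0$ and $h\in\mathbb N$ with the following property. If $\mathcal N^{\otimes n}$ has a $(k,\varepsilon)$ protocol, then for every integer $0\le m\le n/2$,*
$$\varepsilon+\frac{d^{\,n-2m}}k\ge\frac12\max\left\{4^{-mE^u_{\max}(\mathcal N)},\ \frac{c\,4^{-m\widehat E^u_{1/2}(\mathcal N)}}{(2m+1)^{3h}}\right\}.\tag{8}$$

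**Proof.** See Appendix B. ∎

**Theorem 2 (Trade-off for channels).** *For every finite-dimensional channel $\mathcal N_{A\to B}$ and every $a>0$,*
$$\widetilde K^\to_{D,a}(\mathcal N)\le f_d\big(\widehat E^u_{1/2}(\mathcal N),a\big)\le f_d\big(\widehat E^u(\mathcal N),a\big).$$
*In particular, $\widetilde K^\to_{D,a}(\mathcal N)\le\widehat E^u_{1/2}(\mathcal N)$ whenever $a\ge\widehat E^u_{1/2}(\mathcal N)$.*

**Proof.** Repeat the proof of Theorem 1, with (8) in place of (7) and (4) in place of (2). ∎

Maximally entangled states are private states. Both theorems therefore also bound one-way entanglement distillation and forward-assisted entanglement generation.

## 6 Optimality of the bounds

### 6.1 A defective one-time pad

Let $q$ be a prime and $b\ge2$ an integer. Call the pair $(b,q)$ *admissible* if $b\le q$ or $q$ divides $b$. Set $d=bq$.

An abelian group $\mathsf H$ of order $d$ defines Weyl operators $W_v$ on $\mathbb C^d$, the products of shifts and phases. Their labels form the group $\mathsf V=\mathsf H\times\widehat{\mathsf H}$ of order $d^2$. They satisfy $W_0=I$ and $W_vW_{v'}\propto W_{v+v'}$, and $\operatorname{Tr}W_v=0$ for $v\ne0$. Conjugation by a uniformly random $W_v$ is completely depolarizing.

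Choose $\mathsf H$ and a subgroup $\mathsf G\le\mathsf V$ of order $q^2$ as follows.

- If $b\le q$, take $\mathsf H=\mathbb Z_q\times\mathbb Z_b$. Let $\mathsf G$ label all Weyl operators of the first factor.
- If $b>q$, take $\mathsf H=\mathbb Z_q^2\times\mathbb Z_{b/q}$. Let $\mathsf G$ label the diagonal Weyl operators of the factor $\mathbb Z_q^2$.

Modify the uniform distribution on $\mathsf V$ by moving all the mass of $\mathsf G$ to zero:
$$w(v)=\begin{cases}b^{-2},&v=0,\\0,&v\in\mathsf G\setminus\{0\},\\d^{-2},&v\notin\mathsf G.\end{cases}$$
Let $\mathcal N_{b,q}$ be the channel from $A=\mathbb C^d$ to $B=\mathbb C^{d^2}$ with isometric extension
$$|\phi\rangle_A\longmapsto\sum_{v\in\mathsf V}\sqrt{w(v)}\,|v\rangle_B\otimes W_v|\phi\rangle_E.$$
Let $\rho_{b,q}$ be its Choi state. The smaller local dimension of both is $d$.

**Proposition 3.** *Both $E^u_{\max}(\mathcal N_{b,q})$ and $E^u_{\max}(\rho_{b,q})$ are at most $\log b$.*

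**Proof.** The complementary channel is $\mathcal N^c=\sum_vw(v)W_v(\cdot)W_v^\dagger$, so $\mathcal N^c-b^{-2}\operatorname{id}$ is completely positive. Feeding $E$ into another copy of $\mathcal N_{b,q}$ shows that
$$\mathcal M=\mathcal N_{b,q}\circ\mathcal N^c\in\mathcal F(\mathcal N_{b,q}).$$
The map $\mathcal M-b^{-2}\mathcal N_{b,q}$ is completely positive, which proves the claim for the channel. Applying these maps to one share of $\Phi^d$ proves it for the state. ∎

The pad is defective with probability $b^{-2}$, but a defect removes only $2\log q$ bits of its randomness. The next lemma shows that a stabilizer code can replace these bits.

Call a subgroup $\mathsf S\le\mathsf G^n$ *commuting* if its Weyl operators commute. Say that $\mathsf S$ *covers* a set $J\subseteq\{1,\dots,n\}$ if its coordinate projection to $\mathsf G^J$ is surjective. Let $\beta(\mathsf S)$ be the probability that $\mathsf S$ fails to cover a random set containing each position independently with probability $b^{-2}$.

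**Lemma 5.** *If $\mathsf S\le\mathsf G^n$ is commuting, then $\mathcal N_{b,q}^{\otimes n}$ and $\rho_{b,q}^{\otimes n}$ both have $(d^n/|\mathsf S|,\,2\beta(\mathsf S))$ protocols. The target state is maximally entangled, and the channel protocol uses no classical communication.*

**Proof.** The joint eigenspaces of the operators $W_s$, $s\in\mathsf S$, each have dimension $k=d^n/|\mathsf S|$. Let $\phi_{A_0A^n}$ be maximally entangled between a $k$-dimensional system $A_0$ and one of these eigenspaces. The state $\phi_v=W_v\phi W_v^\dagger$ depends only on the coset $v+\mathsf S$.

Draw $\tilde v$ uniformly from $\mathsf V^n$ and let $J=\{i:\tilde v_i\in\mathsf G\}$. Obtain $v$ from $\tilde v$ by setting the coordinates in $J$ to zero. Then $v$ has distribution $w^{\otimes n}$, and $J$ has the distribution in the definition of $\beta$. After Alice sends $A^n$, the state of $A_0E^n$ is $\mathbb E\phi_v$. By contrast, $\mathbb E\phi_{\tilde v}$ is maximally mixed on $A_0E^n$.

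Condition on a set $J$ that $\mathsf S$ covers, and let $s$ be independent and uniform in $\mathsf S$. On $J$, the vector $v+s$ is uniform in $\mathsf G^J$. Off $J$, it is uniform in $(\mathsf V\setminus\mathsf G)^{J^c}$ for every value of $s$, because translation by $\mathsf G$ preserves $\mathsf V\setminus\mathsf G$. Thus $v+s$ and $\tilde v$ have the same conditional distribution, and
$$\mathbb E[\phi_v\mid J]=\mathbb E[\phi_{v+s}\mid J]=\mathbb E[\phi_{\tilde v}\mid J].$$
Joint concavity of $\sqrt F$ now gives
$$F(\mathbb E\phi_v,\mathbb E\phi_{\tilde v})\ge(1-\beta)^2\ge1-2\beta.$$

Bob holds the purifying system of $\mathbb E\phi_v$. The maximally mixed state of $A_0E^n$ has a purification with $\Phi^k_{A_0B_0}$ as a tensor factor. By Uhlmann's theorem, Bob can produce $\Phi^k_{A_0B_0}$ with fidelity at least $1-2\beta$.

For the Choi state, Alice measures the transposes of the joint eigenprojections and announces the outcome. Each outcome leaves a state $\mathcal N_{b,q}^{\otimes n}(\phi)$ of the form just treated. ∎

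**Lemma 6.** *Let $(b,q)$ be admissible and let $2/(q-1)<\theta\le1$. For all sufficiently large $n$, there is a commuting subgroup $\mathsf S_n\le\mathsf G^n$ with $|\mathsf S_n|\le q^{\theta n}$ and*
$$-\frac1n\log\beta(\mathsf S_n)\ge\left(\theta-\frac2{q-1}\right)\log b-1-o(1).$$

**Proof.** See Appendix C. ∎

**Theorem 3 (Achievability).** *Let $(b,q)$ be admissible, $d=bq$, and $e=\log b$. If $0<\theta\le1$ and*
$$0<a<\theta e-1-\frac{2e}{q-1},\tag{9}$$
*then both $K^\to_{D,a}(\mathcal N_{b,q})$ and $K^\to_{D,a}(\rho_{b,q})$ are at least*
$$\log d-\theta\log q=f_d(e,\theta e).$$

**Proof.** Condition (9) implies $\theta>2/(q-1)$. By Lemmas 5 and 6, for all large $n$ there are protocols with $k_n\ge d^nq^{-\theta n}$ and error at most $2^{-an}$. Take $k_n=1$ for the remaining $n$. ∎

By Proposition 3, the upper bounds of Theorems 1 and 2 for these examples are at most $f_d(e,a)$. Theorem 3 reaches the sloping part of this curve with a loss of $1+2e/(q-1)$ in the exponent. The loss is at most three bits when $q\ge e+1$.

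### 6.2 The optimal threshold and trade-off

In this subsection $d$ is a prescribed upper bound on the smaller local dimension.

Let $a^*(d)$ be the infimum of all $a_0\ge0$ such that $\widetilde K^\to_{D,a}(\rho)\le E^u(\rho)$ for every $a>a_0$ and every state with $\min\{|A|,|B|\}\le d$. Define $\hat a^*(d)$ in the same way for channels and $\widehat E^u$. Theorems 3 and 5 of [SW24a] say that both thresholds are at most $2\log d$.

**Corollary 1.** *Both $a^*(d)$ and $\hat a^*(d)$ are at most $\log d$. For $d\ge2^{11}$, both are at least $\log d-\log\log d-6$.*

**Proof.** The upper bound follows from Theorems 1 and 2, together with (2) and (4).

Put $L=\log d$. Bertrand's postulate gives a prime $q$ with $L+1\le q\le4L$. For $d\ge2^{11}$, we have $q^2\le16L^2\le d$. Let $b=q\lfloor d/q^2\rfloor$. The pair $(b,q)$ is admissible, and $d/(2q)\le b\le d/q$. Thus $e=\log b$ satisfies
$$e\ge L-\log L-3,\qquad\frac{2e}{q-1}\le2.$$
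For any $0<a<e-3$, condition (9) holds with some $\theta<1$. Theorem 3 then gives the rate $e+(1-\theta)\log q>e$. By Proposition 3, this exceeds both $E^u(\rho_{b,q})$ and $\widehat E^u(\mathcal N_{b,q})$. ∎

**Corollary 2.** *Fix $x\in(0,1)$ and $y>0$. Let $r_d(x,y)$ be the supremum of $K^\to_{D,\,y\log d}(\rho)$ over states with $\min\{|A|,|B|\}\le d$ and $E^u(\rho)\le x\log d$. Then*
$$\lim_{d\to\infty}\frac{r_d(x,y)}{\log d}=1-(1-x)\min\{1,y/x\}.$$
*The limit is unchanged if $E^u$ is replaced by $E^u_{1/2}$ or $E^u_{\max}$. It is also the same for channels, with any of $\widehat E^u_{1/2}$, $\widehat E^u$, or $E^u_{\max}$.*

**Proof.** Theorems 1 and 2 and the monotonicity of $f_d$ give the upper bound. If $y\ge x$, a maximally entangled state or an identity channel of dimension $\lfloor d^x\rfloor$ gives the lower bound.

Suppose that $y<x$. Choose a prime $q$ with $d^{1-x}\le q\le4d^{1-x}$. Let $b=\lfloor d/q\rfloor$ if $d\le q^2$, and $b=q\lfloor d/q^2\rfloor$ otherwise. For large $d$, this pair is admissible and $d/(2q)\le b\le d/q$. In particular,
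$$x\log d-3\le\log b\le x\log d,$$
so the examples meet the constraint by Proposition 3.

Fix $\theta\in(y/x,1)$. For large $d$, condition (9) holds with $a=y\log d$. Theorem 3 gives the rate
$$\log(bq)-\theta\log q=\big(1-\theta(1-x)\big)\log d-O(1).$$
Let $d\to\infty$, and then let $\theta$ decrease to $y/x$. ∎

## 7 Conclusion

The rate and the error exponent of one-way key distillation cannot both exceed the unextendible entanglement. This halves the threshold of [SW24a], and our examples show that its leading constant cannot be lowered again. To leading order in $\log d$, the function $f_d$ is the best bound that depends only on the dimension, the unextendible entanglement, and the error exponent. The examples produce maximally entangled states, so the same conclusions hold for entanglement distillation.

Two questions remain. First, we do not know whether the $\log\log d$ term in Corollary 1 is necessary. In our construction it arises because codes over a fixed alphabet fall short of the Singleton bound. Second, we do not know whether $\operatorname{Tr}[\sqrt\rho\sqrt\sigma]$ can be replaced by $\sqrt{F(\rho,\sigma)}$ in Theorem 1. That would improve the bound for some individual states, although it would leave the limit in Corollary 2 unchanged.

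## Appendix A: Proof of Lemma 4

Expand $\operatorname{Tr}[\sqrt\rho\sqrt\sigma]$ over pairs of eigenspaces. There are positive eigenvalues $\mu$ of $\rho$ and $\nu$ of $\sigma$, with eigenprojections $\Pi_\mu$ and $\Pi'_\nu$, such that
$$\sqrt{\mu\nu}\,\operatorname{Tr}[\Pi_\mu\Pi'_\nu]\ge h^{-2}\operatorname{Tr}[\sqrt\rho\sqrt\sigma].\tag{A.1}$$
Take a singular value decomposition $\Pi_\mu\Pi'_\nu=\sum_jc_j|x_j\rangle\langle y_j|$, with $c_1\ge c_2\ge\dots>0$. The $x_j$ are orthonormal in the range of $\Pi_\mu$, the $y_j$ are orthonormal in the range of $\Pi'_\nu$, and $\langle x_j,y_j\rangle=c_j$.

Choose $t$ to maximize $tc_t^2$. Then
$$\operatorname{Tr}[\Pi_\mu\Pi'_\nu]=\sum_jc_j^2\le tc_t^2\sum_{j=1}^N\frac1j\le tc_t^2(1+\ln N).\tag{A.2}$$
Define
$$\xi=\sqrt\mu\sum_{j\le t}|x_j\rangle|j\rangle,\qquad\zeta=\sqrt\nu\sum_{j\le t}|y_j\rangle|j\rangle.$$
Their marginals are at most $\mu\Pi_\mu\le\rho$ and $\nu\Pi'_\nu\le\sigma$. Moreover, $\|\xi\|\|\zeta\|=\sqrt{\mu\nu}\,t$ and $\langle\xi,\zeta\rangle\ge\sqrt{\mu\nu}\,tc_t$. The ratio in the lemma is therefore at least $\sqrt{\mu\nu}\,tc_t^2$. Combining (A.1) and (A.2) finishes the proof. ∎

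## Appendix B: Proof of Proposition 2

The channel $\mathcal N$ factors through a $d$-dimensional identity channel. If $d=|A|$, Bob can apply $\mathcal N$ himself. If $d=|B|$, Alice can apply it and keep the environment.

Replace $n-2m$ uses by identity channels in this way. We obtain a $(k,\varepsilon)$ protocol for a state with purification
$$\psi=U_{\mathcal N}^{\otimes2m}\,\phi_{A_0A^{2m}C}.$$
Here $U_{\mathcal N}$ is an isometric extension of $\mathcal N$, the vector $\phi$ is normalized, and Bob holds $C$, of dimension $d^{n-2m}$.

**The first bound.** Choose $\mathcal M\in\mathcal F(\mathcal N)$ with $\Gamma^{\mathcal M}\ge\lambda\Gamma^{\mathcal N}$, where $\lambda=4^{-E^u_{\max}(\mathcal N)}$. Lemma 2, applied to Choi operators, gives an exchange $Q$ with
$$QU_{\mathcal N}^{\otimes m}=\lambda^{m/2}U_{\mathcal N}^{\otimes m}.$$
Use this exchange and the identity filter on each of two blocks of size $m$. Then $u=v=\lambda^{m/2}\psi$, and part 1 of Lemma 3 gives the first bound.

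**Common Kraus operators.** Now let $\mathcal M$ attain (3), and put $\Sigma=\Gamma^{\mathcal N}+\Gamma^{\mathcal M}$. On the support of $\Sigma$, diagonalize
$$\Sigma^{-1/2}\Gamma^{\mathcal N}\Sigma^{-1/2}=\sum_ip_i|i\rangle\langle i|.$$
Let $K_i$ be the operator with Choi vector $\Sigma^{1/2}|i\rangle$, and set $\bar p_i=1-p_i$. Then
$$\mathcal N=\sum_ip_iK_i(\cdot)K_i^\dagger,\qquad\mathcal M=\sum_i\bar p_iK_i(\cdot)K_i^\dagger.$$
The geometric mean commutes with invertible congruences, so
$$\Gamma^{\mathcal N}\#\Gamma^{\mathcal M}=\sum_i\sqrt{p_i\bar p_i}\,\Sigma^{1/2}|i\rangle\langle i|\Sigma^{1/2}.$$
Writing $e=\widehat E^u_{1/2}(\mathcal N)$, we obtain from (3)
$$\sum_i\sqrt{p_i\bar p_i}\,K_i^\dagger K_i\ge2^{-e}I.\tag{B.1}$$

Only indices with $0<p_i<1$ contribute. Call them $1,\dots,h$, and put
$$c=\prod_{i=1}^h\min\{p_i/\bar p_i,\ \bar p_i/p_i\}^{1/2}.$$
For a string $z$ of these indices, let $K_z$ be the corresponding tensor product, and let $p(z)$ and $\bar p(z)$ be the corresponding products of weights. Give each string of length $2m$ the mass
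$$\mu(z)=\sqrt{p(z)\bar p(z)}\,\|K_z\phi\|^2.$$
The $2m$-th tensor power of (B.1) gives $\sum_z\mu(z)\ge4^{-me}$.

**Choosing the blocks.** Say that $J\subseteq\{1,\dots,2m\}$ *balances* $z$ if $|J|=m$ and, for each index, its numbers of occurrences inside and outside $J$ differ by at most one.

Suppose that index $i$ occurs $n_i$ times in $z$. An even number of the $n_i$ are odd, so we can round the numbers $n_i/2$ to integers $m_i$ with sum $m$. The number of sets that balance $z$ is therefore at least
$$\prod_i\binom{n_i}{m_i}\ge\prod_i\frac{2^{n_i}}{n_i+1}\ge\frac{2^{2m}}{(2m+1)^h}.$$
Averaging over all $2^{2m}$ sets gives a set $J$ that balances strings of total mass at least $4^{-me}/(2m+1)^h$. Take $J$ and its complement as the two blocks.

A type class consists of all strings of length $m$ with given occurrence counts. Whether $J$ balances $z$ depends only on the type classes of its two restrictions. There are at most $(m+1)^{2h}$ pairs of classes. Hence there are classes $t_1,t_2$, whose counts differ by at most one at each index, such that
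$$\sum_{z\in t_1\times t_2}\mu(z)\ge\frac{4^{-me}}{(2m+1)^{3h}}.\tag{B.2}$$

**Applying the two-block inequality.** The functions $p$ and $\bar p$ are constant on each type class $t$. Put $G_t=\sum_{z\in t}K_z\otimes|z\rangle_{E'}$. The Choi vectors of $\sqrt{p(t)}\,G_t$ and $\sqrt{\bar p(t)}\,G_t$ have marginals at most $(\Gamma^{\mathcal N})^{\otimes m}$ and $(\Gamma^{\mathcal M})^{\otimes m}$, respectively. Lemma 2 supplies filters and exchanges with
$$P_jU_{\mathcal N}^{\otimes m}=\sqrt{p(t_j)}\,G_{t_j},\qquad Q_jU_{\mathcal N}^{\otimes m}=\sqrt{\bar p(t_j)}\,G_{t_j}.$$
The vectors of Lemma 3 are then
$$u=\sqrt{p(t_1)\bar p(t_2)}\,(G_{t_1}\otimes G_{t_2})\phi,\qquad v=\sqrt{\bar p(t_1)p(t_2)}\,(G_{t_1}\otimes G_{t_2})\phi.$$
Scale down the filter in the longer vector so that $u=v$.

The ratio of $p(t_1)\bar p(t_2)$ to $\bar p(t_1)p(t_2)$ is $\prod_i(p_i/\bar p_i)^{\delta_i}$, with each $\delta_i\in\{-1,0,1\}$. It lies in $[c^2,c^{-2}]$, so the smaller of these two numbers is at least $c$ times their geometric mean. Consequently,
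$$\|u\|^2\ge c\sum_{z\in t_1\times t_2}\mu(z).$$
Part 1 of Lemma 3 and (B.2) give the second bound. ∎

## Appendix C: Proof of Lemma 6

In the definition of $\beta$, each of the $2^n$ sets $J$ has probability at most $b^{-2|J|}$.

**The case $b\le q$.** Here $\mathsf G^n=\mathbb F_q^{2n}$ has its usual symplectic form, and isotropic subspaces are commuting. Let $\mathsf S$ be a uniformly random isotropic subspace of dimension $s=\lfloor\theta n\rfloor\le n$.

The symplectic group is transitive on nonzero vectors. A fixed nonzero vector thus belongs to $\mathsf S^\perp$ with probability
$$\frac{q^{2n-s}-1}{q^{2n}-1}\le q^{-s}.$$
If $\mathsf S$ does not cover $J$, some nonzero vector supported on $J$ belongs to $\mathsf S^\perp$. Since $b\le q$, the probability of this event is at most
$$\min\{1,q^{2|J|-s}\}\le b^{2|J|-s}.$$
It follows that $\mathbb E\beta(\mathsf S)\le2^nb^{-s}$. Some choice of $\mathsf S$ attains this bound, which is stronger than required.

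**The case $b>q$.** Here every subgroup of $\mathsf G^n$ is commuting. Identify $\mathsf G$ with the additive group of $\mathbb F_{q^2}$.

We use the following fact from [TVZ82]. If $\ell\ne q$ is a prime with $\ell\equiv11\pmod{12}$, then the reduction modulo $q$ of the modular curve $X_0(\ell)$ is a smooth projective curve of genus $g=(\ell+1)/12$. It has at least $(q-1)g$ points over $\mathbb F_{q^2}$.

By the prime number theorem for arithmetic progressions, we can choose $\ell$ for each $n$ so that
$$(q-1)g\ge n+1,\qquad g=\frac n{q-1}+o(n).$$
Fix distinct $\mathbb F_{q^2}$-points $x_0,x_1,\dots,x_n$ of this curve. Let $\kappa=\lfloor\theta n/2\rfloor$. Since $\theta>2/(q-1)$, we have $\kappa\ge g$ for large $n$. The divisor $D=(\kappa+g-1)x_0$ then satisfies
$$2g-1\le\deg D<n.$$

Let $\mathsf S$ be the image of the Riemann–Roch space $L(D)$ under evaluation at $x_1,\dots,x_n$. The Riemann–Roch theorem gives $\dim L(D)=\kappa$, and evaluation is injective because $\deg D<n$. Thus $|\mathsf S|=q^{2\kappa}\le q^{\theta n}$.

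If $|J|\le\kappa-g$, then $D-\sum_{i\in J}x_i$ still has degree at least $2g-1$. Its Riemann–Roch space, which is the kernel of evaluation on $J$, has dimension $\kappa-|J|$. Evaluation on $J$ is therefore surjective, and $\mathsf S$ covers $J$. We conclude that
$$\beta(\mathsf S)\le2^nb^{-2(\kappa-g)}.$$
Since $2(\kappa-g)/n\to\theta-2/(q-1)$, the lemma follows. ∎
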